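# SEQUENTIALLY NORMALLY COMPACT MAPPINGS INTO INFINITE-DIMENSIONAL SPACES AND SUPERREFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In necessary conditions for multiobjective problems with equilibrium constraints, compactness assumptions on the preference can be replaced by sequential normal compactness (SNC) of the cost mapping. For strictly Lipschitzian costs this is known to force a finite-dimensional outcome space. We ask which outcome spaces are possible for other costs. We prove that an Asplund space $Z$ is superreflexive if and only if some Lipschitzian mapping from an asymptotically uniformly smooth space into $Z$ is SNC at some point. The same equivalence holds with arbitrary Asplund domains for continuous mappings that are SNC at a limit of points of Fréchet differentiability. If only continuity is required, every Asplund space occurs as an outcome space. On weakly compactly generated Asplund domains, by contrast, continuity and the SNC property already imply $\dim Z<\infty$.

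**Key words.** variational analysis—multiobjective optimization—equilibrium constraints—sequential normal compactness—Asplund spaces—superreflexivity

*Mathematics Subject Classification (2020):* 49J52, 49J53, 46B03, 46B26, 90C29

## 1 Introduction

This paper concerns a compactness assumption used by Mordukhovich [17] for equilibrium problems with equilibrium constraints (EPECs). Let $f\colon X\to Z$ be a cost mapping between Asplund spaces. We call $Z$ its *outcome space*. When $\dim Z=\infty$, some compactness is needed to obtain nontrivial multipliers. It is usually imposed on the ordering set, but many sets of interest in function spaces lack it; see Mehlitz [15].

Two results of [17] place the assumption on the cost instead. Theorem 4.3 there applies to a continuous $f$ that is *sequentially normally compact* (SNC) at the optimal point. Theorem 3.2(b) applies to a locally Lipschitzian $f$ whose inverse is strongly partially SNC, which for such mappings is the same property. The last assertion of Theorem 4.3 records, on the basis of [16, Corollary 3.30], that a *strictly Lipschitzian* SNC cost must have $\dim Z<\infty$. This suggests the following question.

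> Can a continuous or Lipschitzian mapping into an infinite-dimensional space be SNC at a point? If so, which outcome spaces occur?

The answer depends on the regularity of the mapping. Let the domain range over the asymptotically uniformly smooth (AUS) spaces, a subclass of the Asplund spaces. Then the Asplund spaces $Z$ that receive a mapping which is SNC at some point are as follows.

| Class of mappings | Possible outcome spaces | Reference |
|---|---|---|
| strictly Lipschitzian | exactly the finite-dimensional spaces | [16, Corollary 3.30] |
| Lipschitzian | exactly the superreflexive spaces | Corollary 4.4 |
| continuous | all Asplund spaces | Theorem 5.3 |

On an arbitrary Asplund domain, we prove that superreflexivity is necessary if the mapping is continuous and the reference point is a limit of points of Fréchet differentiability. We do not know whether it is necessary for all Lipschitzian mappings on all Asplund domains.

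The closest earlier work is that of Fabian and Mordukhovich [7]. They showed that the SNC property agrees with its topological counterpart in weakly compactly generated (WCG) Asplund spaces, and that the two can differ in other Asplund spaces, even for convex cones. Borwein and Fitzpatrick [3] had found a similar gap for limiting subgradients. Our Theorem 3.1, which gives $\dim Z<\infty$ on WCG domains, is a simple complement to [7]. To our knowledge, the existence of continuous single-valued SNC mappings into infinite-dimensional spaces and the connection with superreflexivity are new.

Several ideas come from Banach space theory. Our domains are vector-valued versions of the Johnson–Lindenstrauss space [10]. Their construction adapts the transfinite projection method of Amir and Lindenstrauss [1], together with the upper $\ell_p$ estimates that this method gives in superreflexive spaces (compare [5]). The use of a tree of curves in Section 5 is related to the Lipschitz quotients from metric trees in [12].

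Section 2 collects the definitions and the known results that we use. Section 3 establishes the restrictions on outcome spaces. Sections 4 and 5 construct the Lipschitzian and the continuous mappings, respectively. Section 6 returns to EPECs.

All spaces are real Banach spaces, and $B_X$ is the closed unit ball of $X$. Finite products carry the sum norm unless another norm is specified. We write $1_N$ for the characteristic function of $N\subset\mathbb N:=\{1,2,\dots\}$.

## 2 Preliminaries in Variational Analysis and Banach Space Geometry

For a subset $\Omega$ of a Banach space $E$, a point $w\in\Omega$, and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* is
$$\widehat N_\varepsilon(w;\Omega):=\Big\{w^*\in E^*\ \Big|\ \limsup_{u\to w,\ u\in\Omega}\frac{\langle w^*,u-w\rangle}{\|u-w\|}\le\varepsilon\Big\}.$$
For $\varepsilon=0$ this is the Fréchet normal cone $\widehat N(w;\Omega)$. The Fréchet subdifferential is denoted by $\widehat\partial$. Given $f\colon X\to Z$, we put $\widehat N_f(x):=\widehat N((x,f(x));\operatorname{gph}f)$. The definitions give
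$$x^*\in\widehat\partial\langle z^*,f\rangle(x)\ \Longrightarrow\ (x^*,-z^*)\in\widehat N_f(x).\tag{2.1}$$
If $f$ is Lipschitzian near $x$ with modulus $L$, the converse also holds, and such pairs satisfy $\|x^*\|\le L\|z^*\|$.

**Definition 2.1 (SNC mappings).** *A continuous mapping $f\colon X\to Z$ between Asplund spaces is* SNC *at $\bar x$ if*
$$x_j\to\bar x,\quad (x_j^*,z_j^*)\in\widehat N_f(x_j),\quad (x_j^*,z_j^*)\xrightarrow{w^*}0\quad\Longrightarrow\quad\|(x_j^*,z_j^*)\|\to0.$$

The property is unchanged if $\varepsilon_j$-normals with $\varepsilon_j\to0$ are allowed [16, Corollary 2.39]. It is also unchanged by equivalent renormings. If only $\|z_j^*\|\to0$ is required in the conclusion, then $f^{-1}$ is called *strongly partially SNC*.

We use two calculus rules in an Asplund space $E$.

**(F1)** [16, Theorem 2.33]. Let $\varphi_1$ be Lipschitzian, let $\varphi_2$ be lower semicontinuous, and let $\varphi_1+\varphi_2$ have a local minimum at $w$. For each $\varepsilon>0$ there are $w_1,w_2\in w+\varepsilon B_E$ with $0\in\widehat\partial\varphi_1(w_1)+\widehat\partial\varphi_2(w_2)+\varepsilon B_{E^*}$.

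**(F2)** [16, Lemma 3.1]. Let $\Omega_1,\Omega_2$ be closed and $w^*\in\widehat N(w;\Omega_1\cap\Omega_2)$. For each $\varepsilon>0$ there are $\lambda\ge0$, $w_i\in\Omega_i\cap(w+\varepsilon B_E)$, and $w_i^*\in\widehat N(w_i;\Omega_i)+\varepsilon B_{E^*}$ such that $\lambda w^*=w_1^*+w_2^*$ and $\max\{\lambda,\|w_1^*\|\}=1$.

The remaining facts are geometric. A space is *WCG* if it is the closed span of a weakly compact set. Separable spaces and reflexive spaces are WCG.

**(F3)** (see [6]). The dual of every infinite-dimensional space contains a weak$^*$ null sequence of unit vectors (Josefson–Nissenzweig). In the dual of a WCG space, every point in the weak$^*$ closure of a bounded set is the weak$^*$ limit of a sequence from that set.

A space is *superreflexive* if it has an equivalent uniformly convex norm. A *tree of height $n$* is a family $(e_t)$ indexed by the binary words of length $|t|\le n$, with $e_t=(e_{t0}+e_{t1})/2$ for $|t|<n$. We call it *separated* if $\|e_{t0}-e_{t1}\|\ge1/2$ for $|t|<n$.

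**(F4)** (James and Enflo; see [4, 8]). A space is superreflexive if and only if its dual is. The unit ball of a space that is not superreflexive contains separated trees of every height.

**(F5)** (Pisier [18], combined with norm averaging [9]). A superreflexive space $Z$ has an equivalent uniformly convex and uniformly smooth norm such that, for some $p\in(1,2]$ and $K\ge1$,
$$\|u\|^p+p\langle Ju,d\rangle\le\|u+d\|^p\le\|u\|^p+p\langle Ju,d\rangle+K\|d\|^p,\qquad u,d\in Z.\tag{2.2}$$
Here $J$ is the derivative of $\|\cdot\|^p/p$. It maps $Z$ bijectively onto $Z^*$, and $J^{-1}$ is the derivative of $\|\cdot\|^q/q$, where $1/p+1/q=1$. Both mappings are bounded and uniformly continuous on bounded sets. The usual norm of $\ell_p(\Gamma)$ also satisfies (2.2) with some $K$.

Finally, $X$ is *AUS* if for each $\varepsilon>0$ there is $t>0$ with the following property: every unit vector $x$ admits a closed subspace $Y$ of finite codimension such that $\|x+y\|\le1+\varepsilon t$ for all $y\in tB_Y$.

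**(F6)** (Johnson, Lindenstrauss, Preiss and Schechtman [11]; see also [13], which includes the separable reduction). An AUS space $X$ is Asplund. If $F$ is a Lipschitzian mapping from a nonempty open subset of $X$ into a finite-dimensional space and $\varepsilon>0$, then there are a point $x$ and a bounded linear operator $T$ with
$$\limsup_{h\to0}\frac{\|F(x+h)-F(x)-Th\|}{\|h\|}\le\varepsilon.$$

## 3 Restrictions on Outcome Spaces

We first show that no example can have a separable or reflexive domain.

**Theorem 3.1 (SNC mappings on WCG spaces).** *Let $X$ and $Z$ be Asplund, and let $X$ be WCG. If a continuous mapping $f\colon X\to Z$ is SNC at some point $\bar x$, then $\dim Z<\infty$.*

**Proof.** Suppose that $\dim Z=\infty$, and take unit vectors $z_m^*\xrightarrow{w^*}0$. Let $P_n$ consist of the vectors $x^*/\max\{1,\|x^*\|\}$, where $x^*\in\widehat\partial\langle z_m^*,f\rangle(x)$ for some $m\ge n$ and $\|x-\bar x\|\le1/n$. We claim that $0$ belongs to the weak$^*$ closure of $P_n$.

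Fix a finite-dimensional subspace $F\subset X$ and $\varepsilon>0$. Choose $r\in(0,1/n]$ such that $f$ is bounded on $\bar x+rB_X$. The set $f(\bar x+rB_F)$ is compact. Hence, for some $m\ge n$, the function $\varphi:=\langle z_m^*,f-f(\bar x)\rangle$ exceeds $-\varepsilon r/2$ on $\bar x+rB_F$. The closed bounded set $\{x\in\bar x+rB_X\mid\varphi(x)\le-\varepsilon r/2\}$ is then at positive distance from $\bar x+F$. For large $L$ we therefore have
$$\psi:=\varphi+L\operatorname{dist}(\cdot\,;\bar x+F)\ge-\varepsilon r/2\ \text{ on }\bar x+rB_X,\qquad\psi(\bar x)=0.$$
Ekeland's principle gives a local minimizer $x_0$ of $\psi+\varepsilon\|\cdot-x_0\|$ with $\|x_0-\bar x\|\le r/2$. By (F1), $\varphi$ has a Fréchet subgradient in $F^\perp+2\varepsilon B_{X^*}$ at a point of $\bar x+rB_X$. This proves the claim.

Thus $(0,0)$ lies in the weak$^*$ closure of $\bigcup_nP_n\times\{1/n\}$ in $(X\times\mathbb R)^*$. By (F3), there is a weak$^*$ null sequence of elements of $P_{n_j}$ with $n_j\to\infty$. By (2.1), the corresponding pairs $(x_j^*,-z_{m_j}^*)/\max\{1,\|x_j^*\|\}$ belong to $\widehat N_f(x_j)$ with $x_j\to\bar x$. They have norm one and are weak$^*$ null, which contradicts the SNC property. △

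In a general Asplund space the second part of (F3) is unavailable. The next lemma produces weak$^*$ null sequences from trees instead.

**Lemma 3.2 (weak$^*$ null differences in tall trees).** *Let $E$ be Asplund. For each $n$ let $(e_t^n)$ be a tree of height $n$ in $E^*$, and suppose that these trees lie in one bounded set. Then there are $n_j\to\infty$ and words $t_j$ with $|t_j|<n_j$ such that*
$$e^{n_j}_{t_j0}-e^{n_j}_{t_j1}\xrightarrow{w^*}0.$$

**Proof.** Put $R_j:=\{e_t^n\mid n-|t|\ge j\}$, and let $\sigma_j$ be the support function of $R_j$ on $E$. These functions decrease to a Lipschitzian sublinear function $\sigma$. Since $E$ is Asplund, $\sigma$ is differentiable at some point $h$. Let $a$ be its derivative there.

Suppose that $a_j\in R_j$ and $\langle a_j,h\rangle\to\sigma(h)$. For $u\in E$ and $s>0$ we have
$$\limsup_j\langle a_j,u\rangle\le\frac{\sigma(h+su)-\sigma(h)}s.$$
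Letting $s\downarrow0$ and using both $u$ and $-u$, we obtain $a_j\xrightarrow{w^*}a$.

Now choose $n_j$ and $t_j$ with $n_j-|t_j|\ge j+1$ and $\langle e_{t_j}^{n_j},h\rangle\to\sigma(h)$. Both successors of $e_{t_j}^{n_j}$ belong to $R_j$. Their values at $h$ are at most $\sigma_j(h)$, and the mean of these values tends to $\sigma(h)$. Hence both values tend to $\sigma(h)$, and both sequences of successors converge weak$^*$ to $a$. △

**Theorem 3.3 (necessity of superreflexivity).** *Let $f\colon X\to Z$ be a continuous mapping between Asplund spaces that is SNC at $\bar x$. Then $Z$ is superreflexive under either of the following assumptions:*

*(a) $f$ is Fréchet differentiable at each point of some sequence $x_n\to\bar x$;*

*(b) $f$ is Lipschitzian near $\bar x$, and $X$ has an equivalent AUS norm.*

**Proof.** Suppose that $Z$ is not superreflexive. Then neither is $Z^*$.

In case (a), the cone $\widehat N_f(x_n)$ contains the subspace $\{(\nabla f(x_n)^*z^*,-z^*)\mid z^*\in Z^*\}$, which is isomorphic to $Z^*$. By (F4), its unit ball contains a separated tree of height $n$. Lemma 3.2, applied in $E=X\times Z$, yields a weak$^*$ null sequence of elements of $\widehat N_f(x_{n_j})$ with norms at least $1/2$. This is a contradiction.

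In case (b), let $L$ be a Lipschitz modulus of $f$ near $\bar x$. Take a separated tree $(z_t^n)$ of height $n$ in $B_{Z^*}$, and let $W_n$ be its span. Apply (F6) to the composition of $f$ with the canonical mapping $Z\to W_n^*$. This gives points $x_n\to\bar x$ and operators $T_n\colon X\to W_n^*$ with $\|T_n\|\le L+1$ and
$$(T_n^*z^*,-z^*)\in\widehat N_{\|z^*\|/n}\big((x_n,f(x_n));\operatorname{gph}f\big)\quad\text{for all }z^*\in W_n.$$
Apply Lemma 3.2 to the trees $(T_n^*z_t^n,-z_t^n)$. We obtain a weak$^*$ null sequence of $(2/n_j)$-normals with norms at least $1/2$, again a contradiction. △

## 4 Lipschitzian SNC Mappings into Superreflexive Spaces

Until Corollary 4.4, $Z$ is superreflexive and carries the norm from (F5). We shall construct a space $X$ and operators $T_k\colon X\to Z$ such that a bounded sequence $z_k^*$ is norm null whenever $T_k^*z_k^*$ is weak$^*$ null. The required mapping passes slowly from $T_k$ to $T_{k+1}$ as its argument approaches the origin.

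For a bounded sequence $x$ in $Z$ or $Z^*$ and an infinite set $N\subset\mathbb N$, put
$$|x|_N:=\limsup_{k\in N}\|x(k)\|,\qquad |x|:=|x|_{\mathbb N}.$$
For $v\in\ell_\infty(Z^*)$ and $x\in\ell_\infty(Z)$, write $v\perp x$ if $\langle v(k),x(k)\rangle\to0$. The same notation for sets means that this holds for all their elements. The mapping $J$ acts on sequences coordinatewise. A *diagonal set* for a decreasing sequence of infinite sets is an infinite subset of the first one that is contained in each of them up to finitely many elements.

Call $U\subset\ell_\infty(Z)$ *admissible* if both $U$ and $JU$ are vector spaces over $\mathbb Q$. Let $[U]$ consist of the sequences $x\in\ell_\infty(Z)$ with the following property: for every $\varepsilon>0$ and every infinite $M\subset\mathbb N$, there are an infinite $N\subset M$ and $u\in U$ with $|x-u|_N\le\varepsilon$.

The set $[U]$ is a real vector space, and it is stable under multiplication by characteristic functions. Passing to subsequences shows that $v\perp U$ implies $v\perp[U]$. Since $J$ is uniformly continuous on bounded sets, $JU\perp d$ likewise implies $J[U]\perp d$. Hence (2.2) gives
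$$|u|\le|u+d|\quad\text{and}\quad|u+d|^p\le|u|^p+K|d|^p\qquad\text{if }u\in[U]\text{ and }JU\perp d.\tag{4.1}$$

**Lemma 4.1 (projection along a subsequence).** *Let $U$ be admissible, let $x\in\ell_\infty(Z)$, and let $M\subset\mathbb N$ be infinite. Then there are an infinite $N\subset M$ and $u\in[U]$ such that $JU\perp(1_Nx-u)$.*

**Proof.** For $v\in\ell_\infty(Z^*)$ and infinite $N$ define
$$\Psi_v(k):=\tfrac1q\|v(k)\|^q-\langle v(k),x(k)\rangle,\qquad m(N):=\inf_{v\in JU}\ \liminf_{k\in N}\Psi_v(k).$$
The numbers $m(N)$ lie in $[-|x|^p/p,0]$. They ignore finite changes of $N$ and do not decrease when $N$ shrinks. Choose infinite sets $M=M_0\supset M_1\supset\cdots$ with
$$m(M_n)\ge\sup\{m(N)\mid N\subset M_{n-1}\text{ infinite}\}-1/n.$$
If $N_0$ is a diagonal set, then $m(N)$ takes one value $m$ on all infinite $N\subset N_0$.

We can therefore choose $v_n\in JU$ and infinite $N_n\subset N_{n-1}$ such that $\Psi_{v_n}\le m+1/n$ on $N_n$. Let $N\subset N_0$ be a diagonal set for this sequence. The numbers $|v_n|_N$ are bounded, because $q>1$. Since $(v_n+v_l)/2\in JU$, we also have
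$$\limsup_{k\in N}\Big(\tfrac12\Psi_{v_n}+\tfrac12\Psi_{v_l}-\Psi_{(v_n+v_l)/2}\Big)(k)\le\frac1{2n}+\frac1{2l}.$$
The function $\|\cdot\|^q$ is uniformly convex on bounded subsets of $Z^*$, so $(v_n)$ is Cauchy for $|\cdot|_N$. By the completeness of $\ell_\infty(N;Z^*)/c_0(N;Z^*)$, there is a bounded sequence $v$ vanishing outside $N$ with $|v_n-v|_N\to0$.

Put $u:=J^{-1}v$. It vanishes outside $N$ and satisfies $|u-J^{-1}v_n|_N\to0$, so $u\in[U]$.

Let $w\in JU$. Along $N$ we have $\Psi_v\to m$, and $\liminf\Psi_{v+tw}\ge m$ for every rational $t$. On the other hand,
$$\Psi_{v+tw}(k)-\Psi_v(k)=t\langle w(k),u(k)-x(k)\rangle+o(t)$$
uniformly in $k$. Letting $t\to0$ with both signs gives $\langle w(k),u(k)-x(k)\rangle\to0$ along $N$. △

**Lemma 4.2 (a total family with an upper estimate).** *There is a family $(x_\gamma)_{\gamma\in\Gamma}$ in $\ell_\infty(Z)$ such that:*

*(i) $|\sum_\gamma a_\gamma x_\gamma|\le\|a\|_p$ for all finitely supported $a$;*

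*(ii) if $v\in\ell_\infty(Z^*)$ and $v\perp x_\gamma$ for all $\gamma$, then $\|v(k)\|\to0$;*

*(iii) each $x_\gamma$ is supported either on the even or on the odd integers.*

**Proof.** We prove the following assertion by induction on the cardinality of an admissible set $U$: there is a family in $[U]$ that satisfies (i), and such that $v\perp U$ whenever $v\perp x_\gamma$ for all $\gamma$.

If $U=\{u_1,u_2,\dots\}$ is countable, take $x_n:=2^{-n}u_n/(1+|u_n|)$.

Let $U$ have uncountable cardinality $\kappa$. Admissibility means closure under the countably many operations $ru+r'u'$ and $J^{-1}(rJu+r'Ju')$ with $r,r'\in\mathbb Q$. Hence $U$ is the union of an increasing chain $(U_\alpha)_{\alpha<\kappa}$ of admissible sets of smaller cardinality, where $U_0=\{0\}$ and unions are taken at limit ordinals. Let $(x_\gamma)_{\gamma\in\Gamma_\alpha}$ be a family given by the induction hypothesis for $U_{\alpha+1}$, with disjoint index sets $\Gamma_\alpha$.

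For $\gamma\in\Gamma_\alpha$, consider the infinite sets $N$ that admit a decomposition
$$1_Nx_\gamma=u_{\gamma,N}+d_{\gamma,N},\qquad u_{\gamma,N}\in[U_\alpha],\qquad JU_\alpha\perp d_{\gamma,N}.\tag{4.2}$$
Among them choose a maximal collection $\mathcal A_\gamma$ with pairwise finite intersections, and fix one decomposition for each member. By Lemma 4.1, every infinite set meets some member of $\mathcal A_\gamma$ in an infinite set. Note that $d_{\gamma,N}\in[U_{\alpha+1}]$. We show that the family of all $d_{\gamma,N}$, divided by $2K^{1/p}$, has the required properties.

First fix $\alpha$ and finitely many coefficients $a_{\gamma,N}$ with $\gamma\in\Gamma_\alpha$ and $N\in\mathcal A_\gamma$. Let $x=u+d$ be the corresponding linear combination of the identities (4.2). For each $\gamma$, a large integer $k$ belongs to at most one of the sets $N$ involved. Thus $x(k)$ is the value at $k$ of one of finitely many combinations $\sum b_\gamma x_\gamma$ with $\|b\|_p\le\|a\|_p$. It follows that $|x|\le\|a\|_p$. The first inequality in (4.1) then gives $|d|\le2\|a\|_p$.

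Next let $d_1,\dots,d_n$ be such combinations for $\alpha_1<\dots<\alpha_n$. Then $d_1+\dots+d_{i-1}\in[U_{\alpha_i}]$ and $JU_{\alpha_i}\perp d_i$. The second inequality in (4.1) gives
$$|d_1+\dots+d_n|^p\le K\sum_i|d_i|^p.$$
This proves (i) after the stated scaling.

Suppose now that $v\perp d_{\gamma,N}$ for all $\gamma$ and $N$. If $v\perp U_\alpha$, then (4.2) gives $v\perp1_Nx_\gamma$ for all $\gamma\in\Gamma_\alpha$ and $N\in\mathcal A_\gamma$. By the maximality of $\mathcal A_\gamma$ we get $v\perp x_\gamma$, and therefore $v\perp U_{\alpha+1}$. Induction on $\alpha$ yields $v\perp U$, and the assertion is proved.

Taking $U=\ell_\infty(Z)$ gives (i) and (ii). Splitting each $x_\gamma$ into its even and odd parts preserves both properties and gives (iii). △

**Theorem 4.3 (Lipschitzian SNC mappings).** *For every superreflexive space $Z$ there are an AUS space $X$ and a Lipschitzian mapping $f\colon X\to Z$ that is SNC at the origin and linear on each of a sequence of open annuli shrinking to the origin. Moreover, for every bounded sequence $(\xi_j^*,-z_j^*)\in\widehat N_f(\xi_j)$ with $\xi_j\to0$,*
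$$\xi_j^*\xrightarrow{w^*}0\quad\Longrightarrow\quad\|(\xi_j^*,z_j^*)\|\to0.\tag{4.3}$$

**Proof.** *The space.* By Lemma 4.2(i), there is an operator $A\colon\ell_p(\Gamma)\to\ell_\infty(Z)/c_0(Z)$ of norm at most one that sends each unit vector $e_\gamma$ to the class of $x_\gamma$. Define the Banach space
$$X:=\{(x,a)\in\ell_\infty(Z)\times\ell_p(\Gamma)\mid x+c_0(Z)=Aa\},\qquad\|(x,a)\|:=\max\{\|x\|_\infty,2\|a\|_p\},$$
and the operators $T_k(x,a):=x(k)$, which have norm at most one.

Let $\xi=(x,a)$ be a unit vector. Then $|x|\le1/2$, so $\|x(k)\|\le3/4$ for all $k$ beyond some $n$. Let $Y$ consist of the pairs $(y,b)\in X$ with $\langle Jx(k),y(k)\rangle=0$ for $k\le n$ and $\langle J_pa,b\rangle=0$, where $J_p$ is the analog of $J$ for $\ell_p(\Gamma)$. This subspace has finite codimension. For $t\le1/4$ and $\zeta\in tB_Y$, inequality (2.2) gives $\|\xi+\zeta\|^p\le1+K't^p$, with $K'$ independent of $\xi$. Hence $X$ is AUS.

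*The mapping.* Define operators $S(s)$ for $s\ge1$ by putting $S(s):=T_k$ on $[k,k+\frac12]$ and interpolating affinely on $[k+\frac12,k+1]$. Then $\|S(s)\|\le1$, and $S$ has Lipschitz modulus $4$. Put
$$\vartheta(r):=\sqrt{\max\{1,\ln(1/r)\}},\qquad f(\xi):=S\big(\vartheta(\|\xi\|)\big)\xi\ \text{ for }\xi\ne0,\qquad f(0):=0.$$
On the annulus $k<\vartheta(\|\xi\|)<k+\frac12$ we have $f=T_k$. The one-sided derivatives of $\vartheta$ satisfy $r|\vartheta'(r)|\le1/(2\vartheta(r))$. Consequently, for $\xi\ne0$ and $s=\vartheta(\|\xi\|)$,
$$\limsup_{h\to0}\frac{\|f(\xi+h)-f(\xi)-S(s)h\|}{\|h\|}\le\frac2s.\tag{4.4}$$
Since also $\|f(\xi)\|\le\|\xi\|$, the mapping $f$ has Lipschitz modulus $3$.

*Proof of (4.3).* By the converse of (2.1), $\xi_j^*\in\widehat\partial\langle z_j^*,f\rangle(\xi_j)$. We claim that there are $s_j\to\infty$ with
$$\|\xi_j^*-S(s_j)^*z_j^*\|\to0.\tag{4.5}$$
If $\xi_j\ne0$, take $s_j=\vartheta(\|\xi_j\|)$ and use (4.4). If $\xi_j=0$, observe that $f=S(\vartheta(r))$ on the sphere of radius $r$. The subgradient inequality then gives $\|\xi_j^*-S(s)^*z_j^*\|\to0$ as $s\to\infty$, so a sufficiently large $s_j\ge j$ will do.

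Suppose that $\xi_j^*\xrightarrow{w^*}0$, but $\|z_j^*\|$ is bounded away from zero along a subsequence. Write
$$S(s_j)=\tau_jT_{k_j}+(1-\tau_j)T_{l_j},\qquad\tau_j\ge\tfrac12,\quad|k_j-l_j|=1.$$
Passing to a further subsequence, we may assume that the $k_j$ increase strictly and have the same parity. Put $v(k_j):=z_j^*$ and $v(k):=0$ for all other $k$.

If $x_\gamma$ is supported on the other parity, then clearly $v\perp x_\gamma$. Otherwise $x_\gamma(l_j)=0$, and evaluating (4.5) at $(x_\gamma,e_\gamma)\in X$ gives $\tau_j\langle z_j^*,x_\gamma(k_j)\rangle\to0$. So $v\perp x_\gamma$ in this case too. Lemma 4.2(ii) now gives a contradiction.

Thus $\|z_j^*\|\to0$, and $\|\xi_j^*\|\le3\|z_j^*\|\to0$. This proves (4.3). The SNC property follows because weak$^*$ null sequences are bounded. △

**Corollary 4.4 (characterization of superreflexivity).** *For an Asplund space $Z$ the following are equivalent:*

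*(a) $Z$ is superreflexive;*

*(b) some Lipschitzian mapping from an AUS space into $Z$ is SNC at some point;*

*(c) some continuous mapping from an Asplund space into $Z$ is SNC at a point in the closure of its set of points of Fréchet differentiability.*

**Proof.** Theorem 4.3 shows that (a) implies (b) and (c). Theorem 3.3 gives both converses. △

## 5 Continuous SNC Mappings into Arbitrary Asplund Spaces

To reach an arbitrary outcome space, we compose the mapping of Theorem 4.3 with a continuous mapping from a Hilbert space that is open at a linear rate. The latter cannot in general be Lipschitzian, since Lipschitz quotients of Hilbert spaces are isomorphic to Hilbert spaces [2]. We build it by iterating the following construction. The symbol $\Delta$ denotes the value at a new point minus the value at the given point.

**Lemma 5.1 (basic step).** *Let $Z$ be a Banach space and $\eta:=10^{-4}$. There are a Hilbert space $H_1$, continuous mappings $\rho\colon H_1\to26\eta B_Z$ and $\ell\colon H_1\to[\frac12,1-\eta]$, and a constant $c>0$ with the following property. Whenever*
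$$y\in H_1,\qquad\|z^*\|=1,\qquad\mu\ge\tfrac12>\langle z^*,\rho(y)\rangle+\mu\ell(y),\tag{5.1}$$
*there are points $y'\ne y$ arbitrarily close to $y$ such that*
$$\langle z^*,\Delta\rho\rangle+\mu\,\Delta\ell\ge c\big(\|\Delta y\|+\|\Delta\rho\|+|\Delta\ell|\big).\tag{5.2}$$

**Proof.** *Embedding curves in a Hilbert space.* Let $\mathcal T$ be the set of curves $\gamma\colon[0,t]\to B_Z$, $t\ge0$, that have Lipschitz modulus one and start at $0$. Let $e(\gamma):=\gamma(t)$ be the endpoint. Denote the unit vectors of $H_0:=\ell_2(\mathcal T)$ by $\delta_\gamma$. Put $\beta(s):=\sin(\pi s/2)$ on $[0,2]$ and $\beta(s):=0$ elsewhere. For $j\ge1$ define
$$\phi_j(\gamma):=\sum_{0\le m\le2^jt}\beta(2^jt-m)\,\delta_{\gamma|[0,m2^{-j}]}.$$
At most two coefficients are nonzero. Their squares sum to at most one, and to exactly one if $t\ge2^{-j}$. If $\gamma'$ extends $\gamma$ by a time interval of length $s$, then $\|\phi_j(\gamma')-\phi_j(\gamma)\|\le2^{j+1}s$.

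Define $R(w):=\sum_\gamma w_\gamma^2e(\gamma)$ on $B_{H_0}$, and extend $R$ to $H_0$ by first projecting onto this ball. Then $R$ has Lipschitz modulus $2$, and $\|R(\phi_j(\gamma))-e(\gamma)\|\le2^{1-j}$. Put
$$H_1:=\ell_2(\mathbb N;H_0),\qquad\phi(\gamma):=\big(4^{-j}\phi_j(\gamma)\big)_{j\ge1},\qquad\Sigma_0:=\phi(\mathcal T).$$
Then $0\in\Sigma_0\subset B_{H_1}$. Extending a curve by time $s$ moves its image under $\phi$ by at most $2s$.

*Extending the endpoint mapping.* Let $R_0:=0$ and $R_j(y):=R(4^jy_j)$ for $j\ge1$. For $j\ge0$, the difference $R_{j+1}-R_j$ has Lipschitz modulus $10\cdot4^j$ and is bounded by $3\cdot2^{-j}$ on $\Sigma_0$. Therefore
$$u_j^0(y):=\big(1-8^j\operatorname{dist}(y;\Sigma_0)\big)^+\big(R_{j+1}(y)-R_j(y)\big)$$
is bounded by $13\cdot2^{-j}$, has Lipschitz modulus $23\cdot4^j$, and vanishes outside $2B_{H_1}$. Moreover, $\sum_{j\ge0}u_j^0(\phi(\gamma))=e(\gamma)$.

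Take a maximal set $\mathcal N\subset H_1$ with mutual distances at least $10$. Put
$$\Sigma:=\mathcal N+\Sigma_0,\qquad d:=\operatorname{dist}(\cdot\,;\Sigma),\qquad u_j:=\sum_{a\in\mathcal N}u_j^0(\cdot-a),\qquad\rho_0:=\sum_{j\ge0}u_j.$$
Then $d\le10$. The translates have separated supports, so $u_j$ has the same bound and Lipschitz modulus as $u_j^0$. It vanishes where $d\ge8^{-j}$. Thus $\rho_0$ is continuous, $\|\rho_0\|\le26$, and $\rho_0(a+\phi(\gamma))=e(\gamma)$ for $a\in\mathcal N$. Finally, define
$$\psi:=d+\sum_{j\ge0}4^j\min\{d,8^{-j}\},\qquad\rho:=\eta\rho_0,\qquad\ell:=1-\eta-\psi/48.$$
The function $\psi$ is continuous with $0\le\psi\le12$, so $\ell$ has the required range. Assume (5.1).

*Case $d(y)>0$.* For small $s>0$, move a distance $s$ toward an almost nearest point of $\Sigma$. This gives $y'$ with $d(y')\le d(y)-s/2$. Let $\Lambda$ be the sum of $4^j$ over the indices with $8^{-j}\ge d(y)$. The remaining $u_j$ vanish on a common neighborhood of $y$. Hence
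$$\Delta\ell\ge\frac{(1+\Lambda)s}{96},\qquad\|\Delta\rho\|\le23\eta\Lambda s\le\tfrac14\Delta\ell.$$
The left side of (5.2) is at least $\Delta\ell/4$, and the sum in parentheses is at most $98\,\Delta\ell$.

*Case $d(y)=0$.* Here $\ell(y)=1-\eta$, so (5.1) implies $\langle z^*,\rho_0(y)\rangle<1/2$. Choose $z\in B_Z$ with $\langle z^*,z\rangle\ge3/4$, and let $s\in(0,1]$. Take a point $a+\phi(\gamma)\in\Sigma$ close to $y$, so that $\langle z^*,e(\gamma)\rangle<1/2$. Extend $\gamma$ for time $s$ with constant velocity $(z-e(\gamma))/2$. The new curve $\gamma'$ belongs to $\mathcal T$, and $\langle z^*,e(\gamma')-e(\gamma)\rangle\ge s/8$.

Put $y':=a+\phi(\gamma')$. If $a+\phi(\gamma)$ is close enough to $y$, depending on $s$, then
$$\|\Delta y\|\le3s,\qquad\|\Delta\rho\|\le2\eta s,\qquad\Delta\ell=0,\qquad\langle z^*,\Delta\rho\rangle\ge\eta s/9.$$
In both cases (5.2) holds with $c=\eta/36$. △

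**Theorem 5.2 (regular continuous mappings from Hilbert spaces).** *For every Banach space $Z$ there are a Hilbert space $H$, a continuous mapping $g\colon H\to Z$, and a constant $C>0$ such that*
$$\|z^*\|\le C\|w^*\|\quad\text{for all }w\in H\text{ and }(w^*,z^*)\in\widehat N_g(w).\tag{5.3}$$

**Proof.** Let $H$ be the Hilbert sum of $\mathbb R$ and $\ell_2(\mathbb N;H_1)$. For $w=(t,y_1,y_2,\dots)\in H$ and $n\ge1$, put
$$\rho_n:=\rho(2^ny_n),\qquad\ell_n:=\ell(2^ny_n),\qquad\lambda_0:=1+|t|,\qquad\lambda_n:=\lambda_{n-1}\ell_n.$$
Then $2^{-n}\le\lambda_n\le(1+|t|)(1-\eta)^n$. Hence the continuous mappings
$$g_m:=\sum_{n=1}^m\lambda_{n-1}\rho_n$$
converge uniformly on bounded sets to a continuous mapping $g$. Fix a unit vector $z^*$. The functions $h_m:=\langle z^*,g_m\rangle+\lambda_m$ converge to $\langle z^*,g\rangle$ in the same sense.

Put $c_1:=\min\{c/26,1/54\}$ and
$$D_m(w,w'):=\|w-w'\|+\|g_m(w)-g_m(w')\|.$$
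This is a complete metric on $H$ that induces the norm topology. We claim that for every $m$ and $w$ there are points $w'\ne w$ arbitrarily close to $w$ with
$$h_m(w')-h_m(w)\ge c_1D_m(w,w').\tag{5.4}$$

Starting from $v_m:=0$ and $\mu_m:=1$, define backward
$$v_{n-1}:=\rho_n+\ell_nv_n,\qquad\mu_{n-1}:=\langle z^*,\rho_n\rangle+\mu_n\ell_n.$$
Then $\|v_n\|\le26$, and $v_n,\mu_n$ depend only on $y_{n+1},\dots,y_m$. With $g_0:=0$ we have
$$g_m=g_n+\lambda_nv_n,\qquad h_m=\langle z^*,g_n\rangle+\lambda_n\mu_n,\qquad0\le n\le m.$$

If $\mu_0\ge1/2$, increase $|t|$ by $s$. Then $\Delta h_m\ge s/2$ and $D_m(w,w')\le27s$, which gives (5.4).

Otherwise there is $n\ge1$ with $\mu_n\ge1/2>\mu_{n-1}$. Vary only $y_n$, applying Lemma 5.1 at $2^ny_n$ with $\mu=\mu_n$. We obtain
$$\Delta h_m\ge c\lambda_{n-1}\big(2^n\|\Delta y_n\|+\|\Delta\rho_n\|+|\Delta\ell_n|\big),\qquad\Delta g_m=\lambda_{n-1}(\Delta\rho_n+v_n\Delta\ell_n).$$
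Since $2^n\lambda_{n-1}\ge1$, this gives (5.4) as well.

Fix $w$ and $r>0$. The supremum of $h_m$ over the closed $D_m$-ball of radius $r$ about $w$ exceeds $h_m(w)+c_1r/4$. Otherwise Ekeland's principle would give a point $\hat w$ with $D_m(w,\hat w)\le r/2$ at which $h_m-\frac{c_1}2D_m(\hat w,\cdot)$ has a local maximum, contrary to (5.4). Taking $m$ large, we find $w'$ with
$$\|\Delta w\|\le r,\qquad\|\Delta g\|\le2r,\qquad\langle z^*,\Delta g\rangle\ge c_1r/5.$$
If $(w^*,z^*)\in\widehat N_g(w)$, it follows that $c_1r/5-r\|w^*\|\le o(r)$ as $r\downarrow0$. This proves (5.3) with $C=5/c_1$. △

**Theorem 5.3 (continuous SNC mappings).** *For every Asplund space $Z$ there are an AUS space $X$ and a continuous mapping $f\colon X\to Z$ that is SNC at the origin.*

**Proof.** Take $g\colon H\to Z$ from Theorem 5.2. Let $f_0\colon X\to H$ be the mapping given by Theorem 4.3 for the superreflexive space $H$. Put $f:=g\circ f_0$.

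Let $x_j\to0$, and let $(x_j^*,z_j^*)\in\widehat N_f(x_j)$ be weak$^*$ null. In the Asplund space $X\times H\times Z$ consider the closed sets
$$\Omega_1:=\operatorname{gph}f_0\times Z,\qquad\Omega_2:=X\times\operatorname{gph}g.$$
The triple $(x_j^*,0,z_j^*)$ is a Fréchet normal to $\Omega_1\cap\Omega_2$ at $(x_j,f_0(x_j),f(x_j))$. Apply (F2) with $\varepsilon=1/j$. We obtain $\lambda_j\in[0,1]$, points $\xi_j\to0$ and $w_j\in H$, and normals $(a_j,b_j)\in\widehat N_{f_0}(\xi_j)$ and $(c_j,d_j)\in\widehat N_g(w_j)$ such that
$$\|\lambda_jx_j^*-a_j\|+\|b_j+c_j\|+\|\lambda_jz_j^*-d_j\|\to0,\qquad\max\{\lambda_j,\|(a_j,b_j)\|\}\to1.$$
In particular, $(a_j,b_j)$ is bounded and $a_j\xrightarrow{w^*}0$. By (4.3), $\|(a_j,b_j)\|\to0$. Hence $\lambda_j\to1$, $\|x_j^*\|\to0$, and $\|c_j\|\to0$. Now (5.3) gives $\|d_j\|\to0$, and therefore $\|z_j^*\|\to0$. △

When $Z$ is not superreflexive, this mapping shows that neither the differentiability in Theorem 3.3(a) nor the Lipschitz continuity in Theorem 3.3(b) can be omitted.

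## 6 Consequences for EPECs

In [17] the cost is defined on the product of a parameter space and a decision space. This product plays the role of $X$ here. By the estimate following (2.1), a locally Lipschitzian cost has a strongly partially SNC inverse exactly when it is SNC.

When $X$ is WCG, Theorem 3.1 therefore shows that the compactness assumptions on the cost in [17, Theorems 3.2(b) and 4.3] force $\dim Z<\infty$. Strict Lipschitz continuity is not needed for this conclusion.

In the full Asplund setting of [17], these assumptions do allow infinite-dimensional outcomes. The SNC assumption on the cost in [17, Theorem 4.3] can be met for every Asplund space $Z$. The assumption on the inverse of a Lipschitzian cost in [17, Theorem 3.2(b) and Corollary 3.3] can be met for every superreflexive space, for instance $L^r$ with $1<r<\infty$. On an AUS domain it cannot be met for $Z=c_0$, or for the reflexive space $(\sum_n\ell_1^n)_{\ell_2}$.

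Our mappings are SNC at one specified point, which is what those results require. The mapping of Theorem 4.3 is not SNC throughout a neighborhood when $\dim Z=\infty$, since (F3) shows that the property fails wherever the mapping is locally linear.

We leave open whether Theorem 3.3(b) holds on every Asplund space. Its proof applies to any Asplund domain for which the differentiability conclusion of (F6) is valid.
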